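# ASYMPTOTIC KARUSH-KUHN-TUCKER CONDITIONS FOR SET OPTIMIZATION PROBLEMS WITH MIXED CONSTRAINTS AND NONCOMPACT VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strict minimal solutions of set optimization problems with mixed constraints in Banach spaces, for data with closed epigraphs and graphs. If the optimal value is separable or the decision space is finite-dimensional, every local solution satisfies an asymptotic Karush-Kuhn-Tucker condition, with a normalized objective multiplier attached to one fixed point of the optimal value. No least element, compactness, convexity, Lipschitz property or constraint qualification is required. For convex data the condition is also sufficient. When nonseparable values are allowed, the rule holds for all closed problems exactly when the decision space is finite-dimensional. It holds for all closed convex problems with nonempty objective values exactly when that space contains no support set in the sense of Rolewicz.

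**Keywords.** Set optimization; Mixed constraints; Strict minimal solutions; Asymptotic Karush-Kuhn-Tucker conditions; Support sets.

**2020 Mathematics Subject Classification.** 90C46, 49J53, 90C48, 46B26.

## 1. INTRODUCTION

In Kuroiwa's set approach [13], values of the objective are compared as whole sets, whereas derivatives are taken at single points of the graph. Tung, Khai, Hung and Ngoc [21, Proposition 3.2] obtained Karush-Kuhn-Tucker (KKT) conditions for mixed constraints under a hypothesis that forces the optimal value $F(\bar x)$ to have a least element. They also assume convexity, Aubin properties and metric subregularity, and they use a constraint qualification to make the objective multiplier nonzero.

Bouza, Quintana, Tammer and Tuan [4] dispensed with convexity and the least element for locally Lipschitzian objectives. Multiplier rules under compactness assumptions appear in [1, 9]. Finite-dimensional problems with compact values and convex graph are reduced to multiobjective programs in [8]. Asymptotic multiplier rules are known for convex programs [11, 19], nonconvex scalar programs [17], infinite programs [16] and set-valued problems with general preferences [7].

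Noncompact values cause two difficulties, even for convex problems in the plane. Exact multipliers at points of $F(\bar x)$ need not exist (Example 3.1). On the other hand, normalized approximate multipliers may exist at a point that is not a solution, because they escape to infinity along $F(\bar x)$ (Example 3.2).

Our main result, Theorem 3.1, shows that at a local solution one normalized multiplier can be kept at a fixed point $\bar y\in F(\bar x)$. We assume that the data are closed, and that $F(\bar x)$ is separable or the decision space is finite-dimensional. None of the hypotheses of [21] listed above is needed. In exchange, the rule is asymptotic. For convex data nothing is lost, since the rule is then equivalent to strict minimality. We are not aware of an earlier multiplier characterization of these solutions that needs neither compactness nor a constraint qualification.

The penalization we use is standard [3, 6]. The new step is to compose countably many local improvements of $F(\bar x)$, each available only in its own neighborhood of $\bar x$, in reverse order.

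Section 2 contains the notation and a separation lemma. Necessary and sufficient conditions are proved in Section 3. Section 4 determines what remains true for nonseparable values.

## 2. PRELIMINARIES

Throughout, $X,Y,Z,W$ are real Banach spaces with $Y\ne\{0\}$, and $C\subset Y$, $D\subset Z$ are pointed closed convex cones. We assume $\operatorname{int}C\neq\emptyset$ and fix $e\in\operatorname{int}C$. The interior of $D$ may be empty. The positive polar cones are denoted by $C^+$ and $D^+$. Products carry the maximum norm, and $|\cdot|$ is the Euclidean norm.

For $F:X\rightrightarrows Y$, put $F_+(x):=F(x)+C$ and $\operatorname{epi}F:=\operatorname{gr}F_+$. The same notation is used in $Z$ with the cone $D$. For $A,B\subset Y$,
$$A\preceq^l_C B\iff B\subset A+C,\qquad A\prec^l_C B\iff B\subset A+\operatorname{int}C.$$

For a closed set $Q$ and $p\in Q$, let $N(Q,p)$ be Ioffe's approximate normal cone [10] or Clarke's normal cone [5]. If all the spaces are Asplund, it may instead be the Fréchet normal cone [15]. Only the following properties are used.

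**(N1)** If $Q$ is convex, then $N(Q,p)$ is the normal cone of convex analysis.

**(N2)** If $Q+tv\subset Q$ for all $t\ge0$, then $\langle p^*,v\rangle\le0$ for all $p^*\in N(Q,p)$.

**(N3)** Let $Q=Q_1\times\dots\times Q_m$ be a product of nonempty closed sets. Let $f$ be a continuous convex function on the product space, bounded below on $Q$. For each $\eta>0$ there are $p\in Q$, a point $p'$, and functionals $p^*\in\prod_iN(Q_i,p_i)$ and $q^*\in\partial f(p')$ such that
$$f(p)<\inf_Qf+\eta,\qquad\|p-p'\|<\eta,\qquad\|p^*+q^*\|<\eta.$$

Property (N3) follows from Ekeland's principle and the sum rule. For the first two cones, the sum rule is applied after exact penalization by $\sum_i d(p_i,Q_i)$. For Fréchet normals, one uses the fuzzy sum rule [15, Theorem 2.33].

The next lemma is a variant of the multidirectional mean value inequality [6], proved by the decoupling method of [3].

**Lemma 2.1.** *Let $Q\subset V$ be a product as in (N3), $\bar p\in Q$, $v\in V$ and $0<r\le1$, and let $\Lambda:\mathbb R^l\to V$ be linear. Suppose that*
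$$\bar p+\Lambda\omega-tv\notin Q\quad\text{whenever }|\omega|\le r\text{ and }t\ge r^2/4.\tag{2.1}$$
*Then there are $p\in Q$ and $p^*\in\prod_iN(Q_i,p_i)$ such that*
$$\|p-\bar p\|\le r(\|\Lambda\|+\|v\|),\quad\langle p^*,v\rangle=-1,\quad|\Lambda^*p^*|\le r,\quad|\langle p^*,p-\bar p\rangle|\le r.$$

*Proof.* By (2.1), $v\ne0$. For $j\in\mathbb N$, define
$$f_j(p,\omega,t):=|\omega|^2-t+j\|R\|^2,\qquad R:=p-\bar p-\Lambda\omega+tv.$$
The infima $m_j$ of $f_j$ over $Q\times\{|\omega|\le r\}\times[-1,1]$ form a nondecreasing sequence in $[-1,0]$. Apply (N3) to $f_{2j}$ with $\eta=j^{-2}$. Denote the resulting feasible point by $(p_j,\omega_j,t_j)$, its residual by $R_j$, and the $V^*$-component of the normal by $p_j^*$. Comparing $f_{2j}$ with $f_j$ at this point gives
$$j\|R_j\|^2\le m_{2j}+j^{-2}-m_j\to0.$$

Along a subsequence, $(\omega_j,t_j)\to(\omega,t)$. Then $p_j\to\bar p+\Lambda\omega-tv\in Q$ and $|\omega|^2-t\le0$. By (2.1),
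$$|\omega|^2\le t<r^2/4.\tag{2.2}$$
Thus the constraints on $\omega_j$ and $t_j$ are eventually inactive, and their normals vanish.

The subgradient supplied by (N3) has the form
$$\big(q_j^*,\ 2\omega_j'-\Lambda^*q_j^*,\ -1+\langle q_j^*,v\rangle\big),$$
where $\omega_j'\to\omega$ and $\|q_j^*\|\le4j\|R_j\|+O(1/j)$. Its last two components tend to zero, and so does $p_j^*+q_j^*$. Consequently,
$$\langle p_j^*,v\rangle\to-1,\qquad\Lambda^*p_j^*\to-2\omega,\qquad\|p_j^*\|\,\|R_j\|\to0.$$
It follows that
$$\langle p_j^*,p_j-\bar p\rangle=\langle p_j^*,R_j+\Lambda\omega_j-t_jv\rangle\to t-2|\omega|^2\in[-t,t].$$
In view of (2.2), $p:=p_j$ and $p^*:=p_j^*/|\langle p_j^*,v\rangle|$ have the required properties for large $j$. $\square$

## 3. KARUSH-KUHN-TUCKER OPTIMALITY CONDITIONS

Given $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $H:X\rightrightarrows W$, we study
$$(P):\quad\preceq^l_C\text{-}\min\{F(x)\mid x\in\Omega\},\qquad\Omega:=\{x\mid G(x)\cap(-D)\ne\emptyset,\ 0\in H(x)\}.$$
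Note that $x\in\Omega$ if and only if $0\in G_+(x)$ and $0\in H(x)$.

A point $\bar x\in\Omega$ is a *strict minimal solution* if no $x\in\Omega$ satisfies $F(x)\prec^l_CF(\bar x)$. It is a *local* one if this holds for the feasible points in some neighborhood of $\bar x$. We call (P) *closed*, respectively *convex*, if $\operatorname{epi}F$, $\operatorname{epi}G$ and $\operatorname{gr}H$ are closed, respectively convex.

Unless stated otherwise, (P) is closed. We fix $\bar x\in\Omega$, $\bar z\in G(\bar x)\cap(-D)$ and a nonempty set $A$ with
$$A\subset F(\bar x)\subset A+C.$$
At a solution one may always take $A=F(\bar x)$. Under hypothesis (i) of [21, Proposition 3.2], one may take a singleton.

**Definition 3.1.** Let $\varepsilon>0$ and let $U\subset X$ be finite. An *$(\varepsilon,U)$-system* consists of distinct $a_0,\dots,a_k\in A$, points
$$(x_i,y_i)\in\operatorname{epi}F\ \ (0\le i\le k),\qquad(x_G,z)\in\operatorname{epi}G,\qquad(x_H,w)\in\operatorname{gr}H,$$
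and normals $(x_i^*,-c_i^*)$, $(x_G^*,-d^*)$, $(x_H^*,-w^*)$ to these sets at these points, such that
$$\|(x_i,y_i)-(\bar x,a_i)\|\le\varepsilon,\quad\|(x_G,z)-(\bar x,\bar z)\|\le\varepsilon,\quad\|(x_H,w)-(\bar x,0)\|\le\varepsilon,\tag{3.1}$$
$$\Big|\Big\langle\sum_ix_i^*+x_G^*+x_H^*,u\Big\rangle\Big|\le\varepsilon\quad\text{for all }u\in U,\tag{3.2}$$
$$|\langle d^*,\bar z\rangle|\le\varepsilon,\qquad|\Delta|\le\varepsilon.\tag{3.3}$$
Here $\Delta_i:=\langle x_i^*,x_i-\bar x\rangle-\langle c_i^*,y_i-a_i\rangle$ and
$$\Delta:=\sum_i\Delta_i+\langle x_G^*,x_G-\bar x\rangle-\langle d^*,z-\bar z\rangle+\langle x_H^*,x_H-\bar x\rangle-\langle w^*,w\rangle.$$

**Definition 3.2.** The *asymptotic KKT condition* (AKKT) holds at $\bar y\in A$ if, for every $\varepsilon>0$ and every finite $U\subset X$, there is an $(\varepsilon,U)$-system with
$$\|a_0-\bar y\|\le\varepsilon\quad\text{and}\quad\langle c_0^*,e\rangle=1.$$

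**Remark 3.1.** (i) By (N2), $c_i^*\in C^+$ and $d^*\in D^+$. The multipliers $c_0^*$ lie in the weak\* compact set $\{c^*\in C^+\mid\langle c^*,e\rangle=1\}$, so their cluster points are nonzero.

(ii) Fréchet normals and normals to convex sets are nonpositive on contingent cones. For such normals, (3.2) gives an inequality for contingent derivatives of the kind used in [21]:
$$\sum_i\langle c_i^*,y_i'\rangle+\langle d^*,z'\rangle+\langle w^*,w'\rangle\ge-\varepsilon$$
for all $u\in U$, $y_i'\in DF_+(x_i,y_i)(u)$, $z'\in DG_+(x_G,z)(u)$ and $w'\in DH(x_H,w)(u)$.

### 3.1. Necessary Optimality Conditions

Call $\sigma=(h,\lambda,\theta)\in X\times\mathbb R\times\ell^\infty(A)$ *admissible* if
$$a-\theta(a)e\in F_+(\bar x+h)\ \ \forall a\in A,\qquad(1+\lambda)\bar z\in G_+(\bar x+h),\qquad0\in H(\bar x+h).$$
The triple $0$ is admissible. If $\sigma$ is admissible and $\lambda\ge-1$, then $\bar x+h\in\Omega$. For finite $U\subset X$, put
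$$K(U):=\Big\{\sum_{u\in U}\omega_uu\ \Big|\ |\omega_u|\le1\Big\},\qquad\kappa(U):=1+\|e\|+\|\bar z\|+\sum_{u\in U}\|u\|.$$

**Lemma 3.1.** *Let $\delta:A\to[0,1]$, and suppose that no $(\varepsilon,U)$-system satisfies*
$$\sum_i\delta(a_i)\langle c_i^*,e\rangle=1.\tag{3.4}$$
*Put $\rho:=\min\{1,\varepsilon/(4\kappa(U)^2)\}$. If $\sigma$ is admissible, $\|\sigma\|\le\rho$ and $0<r\le\rho$, then there are $s,\lambda\in[-r,r]$ and $h\in rK(U)$ such that $(1+s)\sigma+(h,\lambda,r^2\delta/4)$ is admissible.*

*Proof.* Suppose not, and write $\kappa:=\kappa(U)$. For $\omega=(s,\lambda,(\omega_u)_{u\in U})$, set
$$\sigma(\omega,t):=(1+s)\sigma+\Big(\sum_u\omega_uu,\lambda,t\delta\Big).$$
For a nonempty finite set $B=\{a_0,\dots,a_k\}\subset A$, define
$$Q_B:=(\operatorname{epi}F)^{k+1}\times\operatorname{epi}G\times\operatorname{gr}H,\qquad p_B:=\big((\bar x,a_i)_i,(\bar x,\bar z),(\bar x,0)\big),$$
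$$J_B(h,\lambda,\theta):=\big((h,-\theta(a_i)e)_i,(h,\lambda\bar z),(h,0)\big).$$
Then $\|J_B\|\le\kappa$, independently of $B$.

The compact sets
$$\{\omega\mid|\omega|\le r,\ p_B+J_B\sigma(\omega,r^2/4)\in Q_B\}$$
decrease as $B$ increases, and their intersection is empty by assumption. Hence one of them is empty, and we fix the corresponding $B$. Put
$$\bar p:=p_B+J_B\sigma,\qquad\Lambda\omega:=J_B(\sigma(\omega,0)-\sigma),\qquad v:=-J_B(0,0,\delta).$$
We have $\bar p\in Q_B$, $\|\Lambda\|\le2\kappa^2$, $\|v\|\le\kappa$ and
$$\bar p+\Lambda\omega-tv=p_B+J_B\sigma(\omega,t).$$
Since $Q_B+tv\subset Q_B$ for $t\ge0$, condition (2.1) holds.

Take $p$ and $p^*$ from Lemma 2.1, and name their components as in Definition 3.1. Then
$$\|p-p_B\|\le\kappa\rho+r(2\kappa^2+\kappa)\le\varepsilon,$$
which is (3.1). The coordinates of $\Lambda^*p^*$ are
$$\langle p^*,J_B\sigma\rangle,\qquad-\langle d^*,\bar z\rangle,\qquad\Big\langle\sum_ix_i^*+x_G^*+x_H^*,u\Big\rangle\quad(u\in U),$$
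and each has modulus at most $r$. Moreover,
$$|\Delta|=|\langle p^*,p-\bar p\rangle+\langle p^*,J_B\sigma\rangle|\le2r\le\varepsilon.$$
Thus we have an $(\varepsilon,U)$-system. The equality $\langle p^*,v\rangle=-1$ is (3.4), a contradiction. $\square$

Let $M(\varepsilon,U)$ be the set of $a\in A$ for which there is an $(\varepsilon,U)$-system with $a_0=a$ and $\langle c_0^*,e\rangle=1$.

**Lemma 3.2.** *Let $m:=\operatorname{card}U+2$, and let $\delta$ be the characteristic function of $A\setminus M(\varepsilon,U)$. Then no $(\varepsilon/m,U)$-system satisfies (3.4).*

*Proof.* Given such a system, consider the vectors
$$b_i:=\big((\langle x_i^*,u\rangle)_{u\in U},\ \Delta_i,\ \delta(a_i)\langle c_i^*,e\rangle\big)\in\mathbb R^m.$$
By Carathéodory's theorem for cones, $\sum_ib_i=\sum_i\tau_ib_i$, where $\tau_i\ge0$ and at most $m$ of the $\tau_i$ are nonzero. Multiplying $(x_i^*,c_i^*)$ by $\tau_i$ preserves (3.1)–(3.4). After this change, some index $i$ satisfies $\delta(a_i)=1$ and $\langle c_i^*,e\rangle\ge1/m$. Dividing all normals by $\langle c_i^*,e\rangle$ and renumbering shows that this point $a_i$ belongs to $M(\varepsilon,U)$. This contradicts $\delta(a_i)=1$. $\square$

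**Theorem 3.1.** *Let (P) be closed and let $\bar x$ be a local strict minimal solution. If $A$ is separable or $\dim X<\infty$, then (AKKT) holds at some $\bar y\in A$.*

*Proof.* Suppose that (AKKT) fails at every point of $A$.

*Step 1: a countable cover.* Each $a\in A$ has a neighborhood that misses some set $M(\varepsilon,U)$. We claim that there are pairs $(\varepsilon_j,U_j)$, $j\ge1$, with
$$A=\bigcup_{j\ge1}A_j,\qquad A_j:=A\setminus M(\varepsilon_j,U_j).$$
For separable $A$, this follows from the Lindelöf property. If $\dim X<\infty$, take $\varepsilon_j=1/j$ and let every $U_j$ be one fixed basis of $X$. Each $M(\varepsilon,U)$ then contains $M(\varepsilon_j,U_j)$ for large $j$, which proves the claim.

Let $\delta_j$ be the characteristic function of $A_j$. By Lemma 3.2, the conclusion of Lemma 3.1 holds for $\delta_j$ and $U_j$, with some radius $\rho_j>0$. Choose $\rho_0\in(0,1]$ such that no $x\in\Omega$ with $\|x-\bar x\|\le\rho_0$ satisfies $F(x)\prec^l_CF(\bar x)$. Then choose $r_j>0$ with
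$$\kappa(U_j)r_j\le2^{-j-1}\min\{\rho_0,\dots,\rho_j\}.\tag{3.5}$$
Since $\sum_jr_j\le1/2$, every finite product of factors $1+s_j$, with distinct indices and $|s_j|\le r_j$, lies in $[1/2,2]$.

*Step 2: improvement in reverse order.* Fix $n$ and put $\sigma_{n+1}:=0$. For $j=n,n-1,\dots,1$, we use Lemma 3.1 to construct admissible triples
$$\sigma_j=(1+s_j)\sigma_{j+1}+(h_j,\lambda_j,r_j^2\delta_j/4),\qquad|s_j|,|\lambda_j|\le r_j,\quad h_j\in r_jK(U_j).$$
The step with index $j$ is allowed provided that $\|\sigma_{j+1}\|\le\rho_j$, which is clear for $j=n$. Once $\sigma_j$ has been constructed, we have
$$\sigma_j=\sum_{i=j}^n\pi_{ji}\,(h_i,\lambda_i,r_i^2\delta_i/4),\qquad\pi_{ji}:=\prod_{l=j}^{i-1}(1+s_l)\in[1/2,2].\tag{3.6}$$
By (3.5),
$$\|\sigma_j\|\le2\sum_{i\ge j}\kappa(U_i)r_i\le\rho_{j-1}.$$
So the construction continues down to $j=1$, and $\|\sigma_1\|\le\rho_0\le1$.

Let $x^n$ be $\bar x$ plus the first component of $\sigma_1$. Then $x^n\in\Omega$ and $\|x^n-\bar x\|\le\rho_0$. By admissibility and (3.6),
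$$a-\frac{r_j^2}{8}e\in F_+(x^n)\quad\text{for all }j\le n\text{ and }a\in A_j.\tag{3.7}$$

*Step 3: passage to the limit.* By (3.6), all the points $x^n$ lie in
$$\bar x+\sum_{j\ge1}2r_jK(U_j).$$
This set is compact, since each $K(U_j)$ is compact and $\sum_j\kappa(U_j)r_j<\infty$. Let $x$ be a cluster point of $(x^n)$. As (P) is closed, $x\in\Omega$, and (3.7) holds at $x$ for every $j$. Hence $A\subset F(x)+\operatorname{int}C$, and therefore $F(x)\prec^l_CF(\bar x)$. Since $\|x-\bar x\|\le\rho_0$, this is a contradiction. $\square$

### 3.2. Sufficient Optimality Conditions

**Lemma 3.3.** *Let (P) be closed and convex, and let $x-\bar x\in U$. Every $(\varepsilon,U)$-system satisfies*
$$\sum_i\langle c_i^*,y_i'-a_i\rangle+\langle d^*,z'\rangle+\langle w^*,w'\rangle\ge-3\varepsilon\tag{3.8}$$
*for all $y_i'\in F_+(x)$, $z'\in G_+(x)$ and $w'\in H(x)$.*

*Proof.* By (N1), $\langle x_i^*,x-x_i\rangle\le\langle c_i^*,y_i'-y_i\rangle$, that is,
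$$\langle c_i^*,y_i'-a_i\rangle\ge\langle x_i^*,x-\bar x\rangle-\Delta_i.$$
Adding these inequalities and the corresponding ones for $G$ and $H$, we find that the left side of (3.8) is at least
$$\Big\langle\sum_ix_i^*+x_G^*+x_H^*,x-\bar x\Big\rangle-\Delta+\langle d^*,\bar z\rangle\ge-3\varepsilon.\qquad\square$$

Denote the level set of (P) at $\bar x$ by $S:=\{x\in\Omega\mid F(x)\preceq^l_CF(\bar x)\}$.

**Theorem 3.2.** *Let (P) be closed and convex.*

(i) *(AKKT) holds at $\bar y\in A$ if and only if*
$$\bar y\notin F(x)+\operatorname{int}C\quad\text{for all }x\in S.\tag{3.9}$$

(ii) *If (AKKT) holds at some $\bar y\in A$, then $\bar x$ is a strict minimal solution. The converse is true if $A$ is separable or $\dim X<\infty$.*

*Proof.* (i) Assume (AKKT) at $\bar y$, and suppose that $\bar y\in F(x)+\operatorname{int}C$ for some $x\in S$. This set is open, so there is $t>0$ such that $a-te\in F_+(x)$ whenever $\|a-\bar y\|\le t$. Take a system as in Definition 3.2 with $\varepsilon<t/3$ and $U=\{x-\bar x\}$. In (3.8), choose $y_0'=a_0-te$, $y_i'=a_i$ for $i\ge1$, $z'=0$ and $w'=0$. We obtain $-t\ge-3\varepsilon$, a contradiction.

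Conversely, suppose that (AKKT) fails at $\bar y$. For some $(\varepsilon,U)$, Lemma 3.1 then applies to the characteristic function of $\{\bar y\}$. With $\sigma=0$, it gives $x\in\Omega$ and $r>0$ such that $A\subset F_+(x)$ and $\bar y-r^2e/4\in F_+(x)$. Thus (3.9) fails.

(ii) A feasible $x$ with $F(x)\prec^l_CF(\bar x)$ belongs to $S$ and violates (3.9). The converse is Theorem 3.1. $\square$

**Remark 3.2.** (i) If $\bar y$ is a least element of $F(\bar x)$, take $A=\{\bar y\}$. Every system then has a single objective multiplier, and (3.9) is equivalent to the same statement with $\Omega$ in place of $S$. That statement is formula (3.7) of [21], from which the multipliers of that paper are derived. For finitely many convex objectives, a reduction related to (3.9) goes back to [14].

(ii) Closedness, which [21] does not assume, cannot be omitted from Theorem 3.1. Take $X=Y=Z=\mathbb R$, $C=D=\mathbb R_+$, $e=1$, $F(x)=\{x\}$ and $H\equiv\{0\}$. Let $G(x)=(0,\infty)$ for $x<0$ and $G(x)=[0,\infty)$ for $x\ge0$. The problem is convex and $0$ solves it. However, $x_G^*=x_H^*=0$ and $x_i^*=c_i^*\ge0$, so (AKKT) fails.

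In the next two examples, $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$ and $\bar x=0$. The constraints are trivial: $G\equiv\{-1\}$, $D=\mathbb R_+$ and $H\equiv W=\{0\}$. We put
$$A=E:=\{y\mid y_1>0,\ y_1y_2\ge1\}.$$

**Example 3.1** (Exact multipliers need not exist). Let
$$F(x):=\{y\in E-xe\mid y_2\ge x\}.$$
The problem is closed and convex, and $F(0)=E$. The set $F(x)+\operatorname{int}C$ misses $(1/x,x)$ if $x>0$, and misses $(1,1)$ if $x\le0$. So $0$ is a strict minimal solution.

Near each point $(0,a)$ with $a\in E$, the graph of $F$ coincides with that of $x\mapsto E-xe$, for which $0$ is not even a local solution. Hence no condition using only the germs of the data at these points can characterize strict minimality. In particular, $-e\in DF_+(0,a)(1)$ for all $a\in E$. The conclusion of [21, Proposition 3.2] therefore fails at every $a$, although its hypotheses (ii)–(iv) and its constraint qualification hold.

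To verify (AKKT) at $\bar y=a_0=(1,1)$, let $0<t<1$ and $a_1=(1/t,t)$. Take $x_0^*=-1$ and $c_0^*=(1/2,1/2)$ at $(0,a_0)$. Take $x_1^*=1$ and $c_1^*=(0,1)$ at $(t,a_1)$, and let the other normals be zero. Then $x_0^*+x_1^*=0$ and $\Delta=t$, so this is a $(t,U)$-system for every $U$.

**Example 3.2** (The point $\bar y$ must be fixed). Let $F(x):=E-(x,0)$. Then $F(x)\prec^l_CF(0)$ for all $x>0$. Nevertheless, at $(0,a_0)$ with $a_0=(1/t,t)$ there is a normal given by
$$x_0^*=-\frac{t^2}{1+t^2},\qquad c_0^*=\frac{(t^2,1)}{1+t^2}.$$
Letting $t\downarrow0$ produces $(\varepsilon,U)$-systems with $\langle c_0^*,e\rangle=1$ for every $(\varepsilon,U)$. Thus sufficiency would fail without the requirement $\|a_0-\bar y\|\le\varepsilon$.

## 4. PROBLEMS WITH NONSEPARABLE VALUES

### 4.1. A Weighted Condition

Escape of the multipliers can also be prevented by weights. This requires no assumption on $A$ or $X$.

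**Proposition 4.1.** *Let (P) be closed. If $\bar x$ is a local strict minimal solution, then for every $\delta:A\to(0,1]$, every $\varepsilon>0$ and every finite $U\subset X$ there is an $(\varepsilon,U)$-system satisfying (3.4). If (P) is also convex, this property is equivalent to strict minimality of $\bar x$.*

*Proof.* If the property fails, Lemma 3.1 with $\sigma=0$ and small $r$ gives feasible points $x$ arbitrarily near $\bar x$ such that $a-r^2\delta(a)e/4\in F_+(x)$ for all $a\in A$. These points satisfy $F(x)\prec^l_CF(\bar x)$.

Now let (P) be convex, and let $x\in\Omega$ satisfy $F(x)\prec^l_CF(\bar x)$. For each $a\in A$, choose $\delta(a)\in(0,1]$ with $a-\delta(a)e\in F_+(x)$. For $U=\{x-\bar x\}$, relations (3.4) and (3.8) would give $-1\ge-3\varepsilon$. So the property fails for $\varepsilon<1/3$. $\square$

### 4.2. Decision Spaces in Which the Rule Holds

Following Rolewicz [18], a nonempty closed convex set $T\subset X$ is a *support set* if, for each $s\in T$, some $x^*\in X^*$ attains its maximum over $T$ at $s$ and is not constant on $T$.

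We say that *the rule holds* for (P) if, for every strict minimal solution $\bar x$ and every choice of $\bar z$, (AKKT) holds at some point of $A=F(\bar x)$.

**Lemma 4.1.** *Let $T\subset X$ be nonempty, closed and convex. Let $g_\gamma:X\to(-\infty,+\infty]$, $\gamma\in\Gamma$, be lower semicontinuous convex functions that are nonpositive on $T$. Suppose that each $g_\gamma$ is negative somewhere on $T$, and that at each point of $T$ some $g_\gamma$ vanishes. Then the rule fails for some closed convex problem on $X$ with $\operatorname{dom}F\supset\{x\mid\sup_\gamma g_\gamma(x)<\infty\}$.*

*Proof.* Choose $\bar x\in T$ and $\beta\in\Gamma$ with $g_\beta(\bar x)=0$. Let $Y=\ell^\infty(\Gamma)$ with its positive cone, and let $e\equiv1$. Take $G(x)=\{d(x,T)\}$, $D=\mathbb R_+$ and $H\equiv\{0\}$, so that $\Omega=T$. Define
$$F(x):=\Big\{y\ \Big|\ \sum_{\gamma\in\Gamma}\big(1-y_\gamma+g_\beta(x)\big)^+\le1,\quad y_\gamma\ge g_\gamma(x)\ \ \forall\gamma\in\Gamma\Big\}.$$
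Then $F_+=F$. The graph of $F$ is closed and convex, being defined by lower semicontinuous convex inequalities. If $\sup_\gamma g_\gamma(x)<\infty$, then $F(x)$ contains a large multiple of $e$. Furthermore,
$$F(\bar x)=\Big\{y\ \Big|\ \sum_\gamma(1-y_\gamma)^+\le1\Big\}\subset C,$$
and $F(\bar x)\subset F(x)$ for all $x\in T$. Hence $S=T$.

Given $x\in T$, choose $\gamma$ with $g_\gamma(x)=0$. Every element of $F(x)+\operatorname{int}C$ has a positive $\gamma$-coordinate. The vector equal to $0$ at $\gamma$ and to $1$ elsewhere belongs to $F(\bar x)$. Thus $\bar x$ is a strict minimal solution.

Given $\bar y\in F(\bar x)$, there is an index $\gamma$ such that all other coordinates of $\bar y$ are at least $1/2$. Taking the midpoint of two suitable points of $T$, we find $x\in T$ with $g_\gamma(x)<0$ and $g_\beta(x)<0$. For $t:=\min\{1/2,-g_\gamma(x),-g_\beta(x)\}>0$, we have $\bar y-te\in F(x)$. By Theorem 3.2(i), (AKKT) fails at $\bar y$. $\square$

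**Theorem 4.1.** *Fix a Banach space $X$, and let the other spaces and the data vary.*

(i) *The rule holds for all closed problems on $X$ if and only if $\dim X<\infty$. The same equivalence is true for the class of closed convex problems.*

(ii) *The rule holds for all closed convex problems with $\operatorname{dom}F=X$ if and only if $X$ contains no support set.*

*Proof.* (i) If $\dim X<\infty$, apply Theorem 3.1. Otherwise, take a normalized basic sequence $(b_n)_{n\ge0}$ in $X$. For Borel probability measures $\mu$ on $[0,1]$, put
$$\Phi(\mu):=\sum_{n\ge0}2^{-n}\Big(\int t^n\,d\mu(t)\Big)b_n.$$
This map is affine and continuous from the weak\* topology to the norm topology. It is injective, since the moments determine $\mu$. So it is a homeomorphism onto a compact convex set $T$.

For $\gamma\in[0,1]$, define $g_\gamma(\Phi(\mu)):=-\mu(\{\gamma\})$, and put $g_\gamma:=+\infty$ outside $T$. These functions are convex. They are lower semicontinuous because $\mu\mapsto\mu(\{\gamma\})$ is upper semicontinuous. Each is negative at the image of a Dirac measure, and every $\mu$ has only countably many atoms. Lemma 4.1 therefore applies.

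(ii) Let $T$ be a support set. For each $s\in T$, choose a functional $x_s^*$ of norm one as in the definition, and put $g_s(x):=\langle x_s^*,x-s\rangle$. Since $\sup_sg_s(x)\le d(x,T)$, Lemma 4.1 gives a counterexample with $\operatorname{dom}F=X$.

Conversely, suppose that the rule fails at a strict minimal solution $\bar x$ of a closed convex problem with $\operatorname{dom}F=X$. The level set $S$ is closed and convex, and contains $\bar x$. Fix $s\in S$. By strict minimality, some $a\in F(\bar x)$ lies outside $F(s)+\operatorname{int}C$. The function
$$g(x):=\inf\{t\in\mathbb R\mid a+te\in F_+(x)\}$$
has a closed convex epigraph. It satisfies $g<+\infty$ on $X$, $g\le0$ on $S$, and $g(s)=0$. A lower semicontinuous convex function with a finite value never equals $-\infty$. Hence $g$ is finite on the Banach space $X$, and so it is continuous.

Take $x^*\in\partial g(s)$. Then
$$\langle x^*,x-s\rangle\le g(x)\le0\quad\text{for all }x\in S.$$
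Since (AKKT) fails at $a$, Theorem 3.2(i) gives $x\in S$ with $g(x)<0$. Thus $x^*$ is not constant on $S$. As $s$ was arbitrary, $S$ is a support set. $\square$

**Remark 4.1.** Separable Banach spaces contain no support set [18], whereas the positive cone of $\ell^2(\Gamma)$ is one for uncountable $\Gamma$. Spaces with support sets are characterized in [2]. Under Martin's Maximum, every nonseparable Banach space contains one [20], so the property in Theorem 4.1(ii) is then equivalent to separability of $X$. If ZFC is consistent, this equivalence cannot be proved in ZFC, because it is consistent that some nonseparable Banach space has no support set [12].
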